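# The Oracle Cost of Training Structural SVM with Slack Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many calls to the constrained margin-rescaling oracle of Choi, Meshi and Srebro are needed to train a slack-rescaled structural SVM. With $n$ examples, accuracy $\epsilon$ and constant regularization, the answer is

$$\tilde\Theta\left(\frac1\epsilon+\left(\frac{\min\{n,1/\epsilon\}}{\epsilon}\right)^{3/4}\right),$$

whereas their angular search with SGD guarantees $\tilde O(1/\epsilon^2)$. We also find the dependence on the regularization, the number of loss values, and the number of constraints the oracle accepts. The lower bound holds for all randomized algorithms, and shows that slack rescaling can be polynomially more expensive than margin rescaling. The matching algorithm shares the search for violating labels among iterations. When the regularization constant is at most $1/n$, it trains with slack rescaling at the oracle cost of margin rescaling, up to logarithms.

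## 1 Introduction

A structured predictor outputs an object with many interacting parts, such as a tag sequence or a set of categories. A standard way to fit one is structural SVM [16], which comes with two convex surrogates, margin rescaling and slack rescaling. Slack rescaling is often reported to predict better. However, its most violating label maximizes a product of score and loss, and this product does not decompose over the parts.

Sarawagi and Gupta [13] approximate this maximization by a series of margin rescaling problems. Choi, Meshi and Srebro [7] show that such a series can miss the maximizer entirely. They therefore add two linear constraints to the oracle, and their angular search finds an $\epsilon$-optimal label in $\tilde O(1/\epsilon)$ calls. They also show that an exact search may need as many calls as there are labels. Choi [6] later extends the approach to other surrogates. Bauer et al. [3] and Bauer and Nakajima [4] give exact dynamic programs for models of small treewidth.

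These results concern one search at one weight vector, and they leave the cost of training open. Training needs only approximate answers, and a training algorithm can choose its weight vectors and reuse what it has learned. So the lower bound for exact search gives no lower bound for training, and paying for a search at every iteration may be wasteful.

In this paper we give matching upper and lower bounds on the total number of calls. Let $T=1/(C\epsilon)$, where $C$ is the regularization constant. Margin rescaling takes $\tilde\Theta(T)$ calls. Let $p=\max\{1,T/n\}$ be the corresponding number of passes over the data. If the loss takes $m$ nonzero values, we show that slack rescaling takes $\tilde\Theta(T+V)$ calls, where

$$V=T\cdot\min\left\{\frac{m}{p^{1/2}},\ \frac{1}{\epsilon^{1/2}\,p^{3/4}}\right\}.\tag{1}$$

Thus the extra cost of slack rescaling is a factor of $\min\{m,\epsilon^{-1/2}\}$ for a single pass, and it disappears as the number of passes grows.

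## 2 Problem Formulation

Example $i\in\{1,\dots,n\}$ has a finite label set containing its ground truth $y_i$. A label $y$ has a loss $g_i(y)$ and a feature difference $\psi_i(y)=\phi(x_i,y)-\phi(x_i,y_i)$, both of which vanish at $y_i$. As in [7], put

$$h_{i,w}(y)=1+\langle w,\psi_i(y)\rangle,\qquad \Phi_{i,w}(y)=h_{i,w}(y)\,g_i(y),\qquad \ell_i(w)=\max_y\Phi_{i,w}(y).$$

We drop subscripts when they are clear. The slack-rescaled objective is

$$J(w)=\frac C2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w).$$

Its minimum is $J^*$, and $w$ is *$\epsilon$-optimal* if $J(w)\le J^*+\epsilon$.

We normalize so that $0\le g\le1$ and $\|\psi\|\le1$. General bounds $G$ and $R$ are handled by replacing $C$ with $C/(GR^2)$ and $\epsilon$ with $\epsilon/G$. The nonzero losses lie in a known set $\mathcal G\subseteq(0,1]$ of size $m$, with $1\in\mathcal G$. Normalized Hamming loss has $\mathcal G=\{1/m,\dots,1\}$, and an arbitrary loss has $\mathcal G=(0,1]$ and $m=\infty$.

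Throughout, $C\le1/16$, $\epsilon\le1/8$ and $\Lambda=\ln T$. A tilde hides powers of $\Lambda$, and the dimension is unrestricted. Since $J^*\le J(0)\le1$, the minimizer lies in the ball $\|w\|\le\sqrt{2/C}$. On this ball, $h\le H:=1+\sqrt{2/C}$.

An algorithm accesses the data only through an oracle, which it may call on any example and at any $w$. The *constrained $\lambda$-oracle* of [7] returns

$$\arg\max\{\,h(y)+\lambda g(y)\;:\;\beta h(y)\le g(y)<\alpha h(y)\,\}$$

together with its loss and feature difference, or reports that no label is feasible. More generally, the *$r$-constraint oracle* maximizes any linear form in $(h,g)$ subject to any $r$ linear inequalities in $(h,g)$, strict or not. Our upper bounds allow arbitrary tie-breaking. Our lower bound breaks ties by a fixed order that the algorithm knows.

## 3 Optimization with a Constrained Oracle

In this section we review existing training methods and explain what we borrow from them.

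SGD reaches accuracy $\epsilon$ in $\tilde O(T)$ steps, each of which needs an approximately most violating label. With angular search [7, Theorem 5], the total is $\tilde O(T/\epsilon)$ calls. Cutting plane methods [11, 16] need only a label that is sufficiently violated. Caching old labels [7, 11, 12] saves calls in practice, but we know of no better worst-case rate for slack rescaling obtained in this way.

The closest work on sharing a search among iterations concerns a single maximum of $N$ convex functions. Shalev-Shwartz and Wexler [14] combine a mistake-bounded learner with a bandit algorithm [2] that chooses the component; see also [8, 9]. Carmon et al. [5] and Asi et al. [1] show that the complexity for Lipschitz components on the unit ball is $\tilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$.

We use the idea of [14], but these results do not cover our problem. We have an average of $n$ maxima. The labels selected by the oracle's constraints change with $w$, so they do not define fixed convex components. Finally, large violations are cheaper to locate than small ones, which produces the exponent $3/4$ in (1).

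Our lower bound uses many parallel chains, as in Woodworth and Srebro [17], and places their links in random components, as in [5]. The new difficulty is that a constrained oracle can return labels that are far from being maximizers. A link is therefore not hidden merely by being inactive.

## 4 Algorithms

We first describe what one oracle call can detect, and build two training methods from it. We then show that together they are optimal.

### 4.1 Probing a single angle

The following is a form of the suboptimality lemma in [7, Appendix F].

**Lemma 1.** *Let $0<\beta<\alpha$ and $\lambda=1/\sqrt{\alpha\beta}$. If $y$ is feasible, the constrained $\lambda$-oracle returns a label $y'$ with $\Phi(y')\ge\big(1-\frac1{16}\ln^2\frac\alpha\beta\big)\Phi(y)$.*

*Proof.* Every feasible label has $h,g>0$ and $|\ln(\lambda g/h)|\le\frac12\ln\frac\alpha\beta$. It also satisfies

$$h+\lambda g=2\sqrt{\lambda\Phi}\,\cosh\big(\tfrac12\ln(\lambda g/h)\big).$$

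Hence $\Phi(y')\cosh^2(\frac14\ln\frac\alpha\beta)\ge\Phi(y)$. Now use $\cosh^{-2}x\ge1-x^2$. ∎

Let $\xi\ge0$ be the best value of $\Phi$ known so far. We look for labels that exceed it by about $B$, where $B$ ranges over the $O(\Lambda)$ *scales*

$$\mathcal B=\{\epsilon/4,\ \epsilon/2,\ \epsilon,\ 2\epsilon,\dots\}\cap(0,H].$$

The *level* $X$ of $\xi$ is the least power of two that is at least $\max\{1,\xi\}$, so $X\le1+2\xi$. Put $\eta=\sqrt{B/(2(X+B))}$. The *bins* for $(X,B)$ are those intervals $(e^{-(j+1)\eta},e^{-j\eta}]$, $j\ge0$, that meet $\mathcal G\cap[B/H,1]$. Their number satisfies

$$M(X,B)\le\min\big\{m,\ O(\Lambda)\big(1+\sqrt{X/B}\big)\big\}.\tag{2}$$

To *probe* bin $j$ is to call the oracle with

$$\alpha=\frac{e^{-2j\eta}}{\xi+B},\qquad\beta=\frac{e^{-2(j+1)\eta}}{\xi+2B},\qquad\lambda=\frac1{\sqrt{\alpha\beta}}.$$

The probe *succeeds* if it returns a label with $\Phi\ge\xi+B/2$.

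**Lemma 2.** *Let $\|w\|\le\sqrt{2/C}$. If $\xi+B<\Phi(y)\le\xi+2B$, then $g(y)$ lies in a bin, and probing that bin succeeds.*

*Proof.* We have $g(y)\ge\Phi(y)/H\ge B/H$, so $g(y)$ lies in a bin. Since $g/h=g^2/\Phi$, the label $y$ is feasible for that probe. Also $\ln\frac\alpha\beta\le2\eta+\frac B{\xi+B}<4$. By Lemma 1, the returned value is at least

$$\xi+B-\frac{(\xi+B)\eta^2}2-\frac{B^2}{8(\xi+B)}\ \ge\ \xi+B-\frac B4-\frac B8.\qquad∎$$

### 4.2 Full search

Probing all bins, from coarse scales to fine ones, gives a search that can be used inside SGD (details are in Appendix A).

**Lemma 3.** *SGD with full search makes $O(T\min\{m,\epsilon^{-1/2}\}\Lambda^3)$ calls and returns $w$ with $\mathbb E J(w)\le J^*+\epsilon$.*

For $n\ge T$ this is $O(V\Lambda^3)$. For $n<T$, examples are visited repeatedly, and we can do better.

### 4.3 Urn search

We keep a working set $\mathcal W_i$ of labels for each example, and define

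$$\hat\ell_i(w)=\max_{y\in\mathcal W_i}\Phi_{i,w}(y),\qquad\hat J(w)=\frac C2\|w\|^2+\frac1n\sum_i\hat\ell_i(w),\qquad D=\min_w\hat J(w).$$

Each round makes a single probe. Its bin is drawn from an urn that favors bins where earlier probes succeeded. There is one urn for each *class* $c=(i,X,B)$, consisting of an example, a level and a scale.

> **Algorithm 1: Urn search**
>
> Initialize $\mathcal W_i=\{y_i\}$. Let $Q=\lceil A\Lambda^3(T+V)\rceil$, where $A$ is a large absolute constant.
>
> Run $\lceil\log_2(1/\epsilon)\rceil$ stages. Each stage resets every urn to one ball per bin, and then performs the following for $t=1,\dots,Q$.
>
> 1. Compute $w_t=\arg\min\hat J$, the values $\xi_{i,t}=\hat\ell_i(w_t)$, and their levels $X_{i,t}$.
> 2. Draw $i$ with probability proportional to $X_{i,t}$, and draw $B$ uniformly from $\mathcal B$.
> 3. Draw a ball, with replacement, from the urn $(i,X_{i,t},B)$. Probe its bin on example $i$ at $w_t$, with $\xi=\xi_{i,t}$.
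> 4. On success, add the returned label to $\mathcal W_i$ and add a copy of the ball to the urn.
>
> Return the average of the $w_t$ in the last stage.

Every success raises $D$. This is the usual progress argument for cutting planes [16].

**Lemma 4.** *A success at scale $B$ increases $D$ by at least $\min\{CB^2/128,\ B/(4n)\}$.*

*Proof.* If $\|u-w_t\|\ge B/8$, strong convexity already gives $\hat J(u)\ge D+CB^2/128$. Otherwise, the new label exceeds the old $\hat\ell_i$ at $u$ by at least $B/4$, because both are 1-Lipschitz in $u$. The new $\hat J(u)$ is then at least $D+B/(4n)$. ∎

A single iterate may have badly violated labels. However, no fixed label stays violated in many rounds unless its urn records many successes, and Lemma 4 limits the successes. This suffices for the average iterate, as we prove in Appendix B.

**Theorem 1.** *Use urn search if $n\le T$, and SGD with full search otherwise. This makes $O((T+V)\Lambda^4)$ calls to the constrained $\lambda$-oracle and returns $w$ with $\mathbb E J(w)\le J^*+\epsilon$.*

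Running the method with $\epsilon/2$ gives an $\epsilon$-optimal point with probability at least $1/2$.

### 4.4 Limitation of constrained oracles

We now show that Theorem 1 can be improved only in its logarithmic factors (see Appendix C for the proof).

**Theorem 2.** *Let $n,m\ge1$ and $r\ge2$. Any randomized algorithm that uses the $r$-constraint oracle, and returns an $\epsilon$-optimal point with probability at least $1/2$ on every instance, makes $\Omega(T+V/r)$ calls in the worst case. For finite $m$, this holds for normalized Hamming loss on $m$ micro-labels. A dimension polynomial in $T$ suffices.*

Here is an overview. There are $N\approx T/p$ distinct examples, and half of them contain one important label, called a link. The links form chains of length $k\approx\sqrt p$, each of which passes a weight $a\approx\epsilon k$ from one secret coordinate to the next.

Two families of decoys hide the links. The first forces each chain to be discovered in order. The second lies along a hyperbola, from which a link stands out by only $O(a)$. The curvature then lets one call inspect only an $O(r(\sqrt a+1/m))$ fraction of the link's possible positions, and only in one example. Following the chains therefore costs order $kN\min\{m,a^{-1/2}\}/r$, which is $V/r$.

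### 4.5 Oracles with more constraints

The dependence on $r$ is also tight (see Appendix D).

**Theorem 3.** *With the $r$-constraint oracle, $r\ge2$, the guarantee of Theorem 1 is attained in $O((T+V/r)\Lambda^4)$ calls.*

## 5 Comparison of the Rates

The table gives the number of calls for constant $C$ and arbitrary loss, omitting logarithms. The last two columns are tight.

| Number of examples | Guarantee for SGD with angular search [7] | Slack rescaling | Margin rescaling |
|---|---|---|---|
| $n\le\epsilon^{-1/3}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $\epsilon^{-1/3}\le n\le\epsilon^{-1}$ | $\epsilon^{-2}$ | $(n/\epsilon)^{3/4}$ | $\epsilon^{-1}$ |
| $n\ge\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ |

In general, $V\le T$ exactly when $p\ge\min\{m^2,\epsilon^{-2/3}\}$. If $C\le1/n$, then $p\ge1/\epsilon$. In that case both surrogates cost $\tilde\Theta(1/(C\epsilon))$ calls, for every $n$, $m$ and $\epsilon$.

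## 6 Summary

Training with slack rescaling takes $\tilde\Theta(T+V/r)$ calls to an oracle with $r$ constraints. On very large datasets, a fresh search at every SGD step is optimal. When several passes are needed, the search can be shared among them, and with enough passes its cost is only logarithmic.

Our results count oracle calls. Urn search solves a quadratic program after every success, and we make no claim about its speed in practice. The lower bound applies to methods that treat the oracle as a black box, so it does not restrict those that use the factor graph directly [3, 4].

## Appendix A: Details of full search

*Proof of Lemma 3.* Fix an example and $w$ with $\|w\|\le\sqrt{2/C}$, and write $\ell=\ell_i(w)$. Start from the ground truth with $\xi=0$, and take the scales in decreasing order. At scale $B$, probe all bins. After a success, keep the returned label, set $\xi$ to its value, and restart the pass. After a pass without success, stop if $B\le\epsilon(1+\xi)/4$, and otherwise move to the next scale. The smallest scale always meets the stopping rule.

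We claim that $\ell\le\xi+2B$ when scale $B$ begins and $\ell\le\xi+B$ when it ends. The first inequality holds initially because $2\max\mathcal B>H$. Lemma 2 then gives the second, which is the first inequality for the next scale. So each scale has at most four successes and five passes. The final label has value at least $\ell-\epsilon(1+\ell)/4$.

At the first scale, $X\le2H\le4B$. A later scale starts from a value $\xi_0$ with $1+\xi_0<8B/\epsilon$, so during it $X\le1+2(\xi_0+2B)=O(B/\epsilon)$. By (2), the search makes $O(\min\{m,\epsilon^{-1/2}\}\Lambda^2)$ calls.

At step $t$ of SGD, draw $i_t$ uniformly, find a label $\hat y_t$ by this search at $w_t$, and set

$$F_t(w)=\tfrac C2\|w\|^2+\Phi_{i_t,w}(\hat y_t).$$

Take a gradient step on $F_t$ of size $1/(Ct)$ and project onto the ball. For $C$-strongly convex functions with gradient norms at most $G$, this method has regret at most $G^2(1+\ln N)/(2C)$ after $N$ steps [10, Theorem 1]. Here $G\le2$.

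We have $\mathbb E F_t(w_t)\ge(1-\epsilon/4)\,\mathbb E J(w_t)-\epsilon/4$. At the minimizer $w^*$ we have $\mathbb E F_t(w^*)\le J^*$. For a suitable $N=O(T\Lambda)$, the average iterate $\bar w$ therefore satisfies

$$(1-\epsilon/4)\,\mathbb E J(\bar w)\le J^*+\epsilon/2.$$

Since $J^*\le1$, this gives $\mathbb E J(\bar w)\le J^*+\epsilon$. ∎

The same argument, with one exact call per step, trains the margin-rescaled objective in $O(T\Lambda)$ calls.

## Appendix B: Analysis of urn search

By Lemma 3 we may assume $n\le T$, so $p=T/n$. At all times $0\le D\le J^*\le1$. Hence $\|w_t\|\le\sqrt{2/C}$ and $\sum_i\xi_{i,t}\le n$, which gives $\sum_iX_{i,t}\le3n$. All levels belong to the set $\mathcal X$ of powers of two in $[1,2H)$.

Fix a stage, and consider a class $c=(i,X,B)$ with $M_c=M(X,B)$ bins. In a round with $X_{i,t}=X$, this class is selected with probability at least

$$q_c=\frac X{3n|\mathcal B|}.$$

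Call one of its bins *hot* in round $t$ if $X_{i,t}=X$ and some label $y$ with loss in that bin has

$$B<\Phi_{i,w_t}(y)-\xi_{i,t}\le2B.$$

Hotness is determined before the draws of the round, and by Lemma 2 a probe of a hot bin succeeds. Let $S_c$ be the number of successes of the class in the stage. Let $R_c$ be the largest number of hot rounds of any one of its bins.

**Lemma 5.** *For $0<\delta<1$,*

$$\mathbb E R_c\le\frac3{q_c}\ln\frac{M_c(Q+1)}\delta\cdot\mathbb E\big[S_c+M_c\mathbf 1_{S_c\ge1}\big]+\delta Q.$$

*Proof.* Omit the subscript $c$. Let $N_j$ be the current number of balls of bin $j$, and let $S_t$ count the successes before round $t$. In a round where $j$ is hot, $N_j$ increases by one with probability at least $qN_j/(M+S_t)$. The expected new value of $1/N_j$ is therefore at most

$$\frac1{N_j}\left(1-\frac{qN_j}{(M+S_t)(N_j+1)}\right)\le\frac1{N_j}\exp\left(-\frac q{2(M+S_t)}\right).$$

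In other rounds $1/N_j$ does not increase. Hence

$$Z_j=\frac1{N_j}\exp\Bigg(\sum_{\text{past rounds }t\text{ with }j\text{ hot}}\frac q{2(M+S_t)}\Bigg)$$

is a nonnegative supermartingale starting at 1. By Markov's inequality, $\sum_jZ_j\le M/\delta$ at the end of the stage with probability at least $1-\delta$. Since $N_j\le Q+1$, on that event

$$R\le\frac{2(M+S)}q\ln\frac{M(Q+1)}\delta.$$

We use this bound when $S\ge1$. The exceptional event contributes at most $\delta Q$.

For the case $S=0$, let $R^0$ count the rounds in which $S_t=0$ and some bin is hot. Each such round produces the first success with conditional probability at least $q/M$. There is at most one first success, so $(q/M)\,\mathbb E R^0\le\Pr[S\ge1]$. As $R\,\mathbf 1_{S=0}\le R^0$, adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Let $\bar w$ be the average iterate of the stage. Let $D^+$ be the final value of $D$, and let $\Delta$ be its increase during the stage.

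**Averaging.** Let $\bar y_i$ attain $\ell_i(\bar w)$, and put $v_{i,t}=\Phi_{i,w_t}(\bar y_i)-\xi_{i,t}$. Since $\Phi$ is affine in $w$ and the regularizer is convex,

$$J(\bar w)\le\frac1Q\sum_t\Big(\frac C2\|w_t\|^2+\frac1n\sum_i(\xi_{i,t}+v_{i,t})\Big)\le D^++\frac1{nQ}\sum_{i,t}v_{i,t}.$$

If $v_{i,t}>\epsilon/4$, then $v_{i,t}\in(B,2B]$ for some $B\in\mathcal B$. The bin containing $g_i(\bar y_i)$ in the class $(i,X_{i,t},B)$ is then hot. Thus

$$J(\bar w)-D^+\le\frac\epsilon4+\frac2{nQ}\sum_cB\,R_c.$$

Apply Lemma 5 with $\delta=\epsilon/(32H|\mathcal X|)$. The terms $\delta Q$ contribute at most $\epsilon/8$ in total, and the logarithm is $O(\Lambda\ln A)$. Put $\chi(B)=\min\{mB,\sqrt B\}$. By (2),

$$(B/X)\,M_c\le O(\Lambda)\big(B+X^{-1/2}\chi(B)\big).$$

Using $\mathbf 1_{S_c\ge1}\le S_c$, we obtain

$$\mathbb E[J(\bar w)-D^+]\le\frac{3\epsilon}8+\frac{O(\Lambda^3\ln A)}Q\ \mathbb E\sum_c\Big(BS_c+\frac{\chi(B)}{\sqrt X}\mathbf 1_{S_c\ge1}\Big).\tag{3}$$

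**Charging to progress.** By Lemma 4, a success at scale $B$ raises $D$ by an amount $\gamma$ satisfying

$$B\le\Big(\frac{128}{CB}+4n\Big)\gamma.\tag{4}$$

As $B\ge\epsilon/4$ and $n\le T$, this gives $\sum_cBS_c\le516\,T\Delta$.

We split the other sum in (3) at $b=\epsilon\sqrt p$. Note that $n\chi(b)=\epsilon V$ and $1/(Cb)=n\sqrt p$.

For $B\le b$, the sums over $X$ and $B$ are geometric, because $\chi(B/2)\le\chi(B)/\sqrt2$. These classes contribute at most $12n\chi(b)=12\epsilon V$.

For $B>b$, we have $\chi(B)\le B\chi(b)/b=BV/(n\sqrt p)$. By (4), each success at such a scale satisfies $\chi(B)\le132V\gamma$. These classes contribute at most $132V\Delta$.

For $A$ large enough, (3) now yields

$$\mathbb E[J(\bar w)-D^+]\le\frac\epsilon2+\frac18\mathbb E\Delta.$$

**Stages.** Let $e_s$ denote the left side in stage $s$, and put $e_0=1$. The increase of $D$ in a stage is at most $J^*$ minus its starting value, so $\mathbb E\Delta\le e_{s-1}$. Hence $e_s\le4\epsilon/7+8^{-s}$, which is at most $\epsilon$ in the last stage. Since $D^+\le J^*$, the output satisfies $\mathbb E J(\bar w)\le J^*+\epsilon$. The number of calls is $O(Q\Lambda)$. ∎

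## Appendix C: Proof of the limitation of constrained oracles

We prove Theorem 2. If $m=\infty$, replace it by $\lceil\epsilon^{-1/2}\rceil$, which leaves $V$ unchanged.

We draw a random instance in $\mathbb R^{d+1}$, with standard basis $e_0,\dots,e_d$. By averaging, we may fix the coins of the algorithm. It is then deterministic, makes at most $Q$ calls, and succeeds with probability at least $1/2$ over the instance. We will also simulate it on auxiliary instances, stopping it after $Q$ calls.

### C.1 The term $T$

We adapt the classical nonsmooth construction [15]. Let $K=\lfloor T/6\rfloor-1$, and choose distinct $s_1,\dots,s_K$ uniformly from $\{1,\dots,d\}$. All examples are identical. They have $K$ special labels, with loss 1 and feature differences $-e_{s_1},\dots,-e_{s_K}$. Every other wrong label has feature difference $-e_0$, and at least one of these has loss 1. Over a large alphabet, this is compatible with Hamming loss. We have

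$$\ell_i(w)=\max\{0,\ 1-w_0,\ 1-w_{s_1},\dots,1-w_{s_K}\}.$$

Setting these $K+1$ coordinates to $1/(C(K+1))\le1$ shows that

$$J^*\le1-\frac1{2C(K+1)}\le1-3\epsilon.$$

So an $\epsilon$-optimal $w$ has $\|w\|^2\le2/C$ and $w_{s_j}\ge2\epsilon$ for every $j$.

If $Q<K$, some special label $j$ is never returned. The output then equals the output on the instance with label $j$ deleted. Given the other indices, that output does not depend on $s_j$. If its squared norm is at most $2/C$, then at most $1/(2C\epsilon^2)$ of its coordinates reach $2\epsilon$. A union bound over $j$ bounds the success probability by $K/(2C\epsilon^2(d-K+1))$. This is below $1/2$ for a suitable $d$ polynomial in $T$, so $Q=\Omega(T)$.

The margin-rescaled objective of this instance equals $J$, so the same bound holds for margin rescaling.

### C.2 The construction for the term $V/r$

By C.1 we may assume $V>2^{18}T$. We may also assume $Q\le V\le T^2$. By (1),

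$$p<2^{-24}\epsilon^{-2/3},\qquad\epsilon<2^{-36},\qquad m>16.$$

Put $T'=2^{-18}T$ and $\nu=\min\{n,T'\}$, and define

$$k=\big\lfloor\sqrt{T'/\nu}\big\rfloor,\qquad P=\Big\lfloor\frac\nu{2k}\Big\rfloor,\qquad N=2Pk,\qquad a=2^{10}\epsilon k.$$

We have $\max\{1,2^{-18}p\}\le T'/\nu\le p$. Hence $\nu/(2k)\ge T'/(2p^{3/2})\ge1$, so $\nu/2\le N\le\nu$. It follows that

$$k=\Theta(\sqrt p),\qquad N=\Theta(T/p),\qquad a\le\tfrac14,\qquad\tfrac C2Pka^2=2^{18}C\epsilon^2Nk^2\le\epsilon.\tag{5}$$

**Labels.** Let $\Gamma=\{j/m:m/2\le j\le m\}$, so that $|\Gamma|\ge m/2$ and $\min\Gamma\le17/32$. Put $v_0=ae_0$, and $v_s=e_s$ for $s\ge1$. For $g\in\Gamma$, $0\le s\le d$ and $1\le t\le d$, define two labels of loss $g$:

$$y(g,s,t):\qquad\psi=\Big(\frac3{4g}-1\Big)e_0+\frac{v_s-v_t}4,$$

$$y'(g,s,t):\qquad\psi=\Big(\frac3{4g}-1\Big)e_0+\frac{v_s-v_t}4-\frac a4e_0.$$

Both vectors have norm at most 1. We call $y'(g,s,t)$ the *twin* of $y(g,s,t)$, and we call $s$ the *source* of $y(g,s,t)$.

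**Chains.** For $1\le\rho\le P$ and $1\le j\le k$, choose distinct coordinates $\sigma(\rho,j)$ uniformly from $\{1,\dots,d\}$. Let $U$ be the set of these coordinates, and put $\sigma(\rho,0)=0$. *Link* $(\rho,j)$ is the label

$$y\big(g_{\rho,j},\ \sigma(\rho,j-1),\ \sigma(\rho,j)\big),$$

where $g_{\rho,j}$ is uniform in $\Gamma$.

**Examples.** Form $N$ groups of $\lfloor n/N\rfloor$ examples each, leaving the remaining examples ungrouped. Each group holds at least a $1/(2N)$ fraction of the data. Assign the $Pk=N/2$ links to distinct groups uniformly at random. The coordinates, the losses $g_{\rho,j}$ and the assignment are independent. An example contains:

- the ground truth, and labels with $\psi=0$ for the loss values below $1/2$;
- all twins;
- the *crowd*, consisting of all $y(g,s,t)$ with $s\notin U\cup\{0\}$;
- the link assigned to its group, if there is one.

Ties are broken by a fixed order on all these label names, in which twins come first.

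To obtain Hamming loss on a full product space, take a large alphabet and identify each name of loss $g$ with a string at distance $gm$ from the truth. Strings of loss below $1/2$ get $\psi=0$. Any other string that is unnamed, or absent from the example, gets the features of a twin with the same loss, and loses ties to it. Such a string is never returned and does not change $J$, so we ignore it.

### C.3 What a solution must contain

**Lemma 6.** *If $w$ is $\epsilon$-optimal, then $\|w\|^2\le4/C$, and $w_{\sigma(\rho,k)}\ge a/4$ for at least $P/2$ chains $\rho$.*

*Proof.* The norm bound follows from $J(w)\le2$. Direct substitution gives

$$\Phi_w(y(g,s,t))=\frac34+(1-w_0)\Big(g-\frac34\Big)+\frac g4\langle w,v_s-v_t\rangle.\tag{6}$$

The twin has this value minus $gaw_0/4$.

Consider $w^\circ=e_0+a\sum_{s\in U}e_s$. The inner product $\langle w^\circ,v_s\rangle$ equals $a$ for $s\in U\cup\{0\}$, and 0 otherwise. So every label in the instance has value at most $3/4$ at $w^\circ$. By (5), $J^*\le\frac34+\frac C2+\epsilon$.

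Now let $\zeta=|1-w_0|$. The crowd labels $y(g,s,s)$ at the two ends of $\Gamma$ give $\ell_i(w)\ge\frac34+\frac7{32}\zeta$ for every example. Suppose the example contains a link with $z=\langle w,v_s-v_t\rangle\ge0$. Then (6) also gives $\ell_i(w)\ge\frac34-\frac\zeta4+\frac z8$. Combining the two bounds with weights $\frac34$ and $\frac14$ shows that

$$\ell_i(w)\ge\frac34+\frac3{32}\zeta+\frac{z_+}{32}.$$

For $z<0$, this follows from the first bound alone.

The values $z$ along chain $\rho$ sum to $aw_0-w_{\sigma(\rho,k)}$. Also $\frac C2\|w\|^2\ge\frac C2-\frac\zeta{16}$. Therefore an $\epsilon$-optimal $w$ satisfies

$$\frac\zeta{32}+\frac1{64N}\sum_\rho\big(aw_0-w_{\sigma(\rho,k)}\big)_+\le2\epsilon.$$

In particular $w_0\ge3/4$. A chain with $w_{\sigma(\rho,k)}<a/4$ then contributes more than $a/(128N)=4\epsilon/P$, so there are at most $P/2$ such chains. ∎

### C.4 The crowd enforces the order

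**Lemma 7.** *For a suitable $d$ polynomial in $T$, both of the following hold with probability at least $9/10$.*

1. *No link $(\rho,j+1)$ with $j\ge1$ is returned unless link $(\rho,j)$ was returned earlier.*
2. *For every $\rho$, if the output has $\|w\|^2\le4/C$ and $w_{\sigma(\rho,k)}\ge a/4$, then link $(\rho,k)$ was returned.*

*Proof.* Fix $(\rho,j)$, and condition on all random choices except $s=\sigma(\rho,j)$. Then $s$ is uniform over $d-Pk+1$ values.

Form a reference instance as follows. Delete link $(\rho,j)$, delete link $(\rho,j+1)$ if it exists, and define the crowd using $U\setminus\{s\}$ in place of $U$. This instance does not depend on $s$. The true instance is obtained from it by adding link $(\rho,j)$ and deleting some labels of source $s$. Indeed, link $(\rho,j+1)$ has source $s$, so it belongs to the reference crowd.

The reference run returns at most $Q$ labels. If its output has squared norm at most $4/C$, then at most $64/(Ca^2)$ of its coordinates reach $a/4$. Call $s$ bad if it is the source of a returned label or is one of those coordinates. This has probability at most

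$$\frac{Q+64/(Ca^2)}{d-Pk+1}.$$

Suppose $s$ is not bad. Every label returned in the reference run is then present in the true instance. So the true answer to a reference query is either the reference answer or link $(\rho,j)$. The two runs therefore agree until that link is returned.

This gives the first assertion for $(\rho,j)$, because the reference run returns no label of source $s$. For $j=k$ it gives the second assertion, because the outputs agree if the link is never returned. A union bound over the $Pk$ links finishes the proof. ∎

### C.5 The twins hide the position

**Lemma 8.** *Fix a query to the $r$-constraint oracle, indices $s,t$, and a label set containing all twins. Add $y(g,s,t)$ to the set, with $g$ uniform in $\Gamma$. The oracle returns this label with probability at most*

$$\mu=4(r+1)\Big(\frac1m+\sqrt a\Big).$$

*Proof.* Consider a linear form $\theta_1h+\theta_2g$ at the queried $w$, and put $\kappa=\theta_1w_0$. Its value on $y(g,s,t)$ is

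$$F(g)=\frac{3\kappa}{4g}+(\text{an affine function of }g),$$

and its value on the twin is $F(g)-\kappa a/4$. Given a number $b$, call $g$ *critical* if $\kappa\ne0$ and $b$ lies between these two values, endpoints included. Equivalently, $f=(F-b)/\kappa$ satisfies $0\le f(g)\le a/4$.

On $[1/2,1]$ we have $f''\ge3/2$. So any three critical points $g_1<g_2<g_3$ satisfy

$$0\le f(g_2)\le\frac a4-\frac34(g_2-g_1)(g_3-g_2).$$

Every critical point of $\Gamma$ is therefore within $\sqrt a$ of the smallest or the largest one. There are at most $2(1+m\sqrt a)$ of them.

Now suppose $y(g,s,t)$ is returned. If its twin is infeasible, then $g$ is critical for one of the $r$ constraints.

Otherwise, let $b$ be the largest objective value of a feasible twin, which does not depend on $g$. Since twins win ties, the objective value of $y(g,s,t)$ exceeds $b$, while that of its own twin is at most $b$. So $g$ is critical for the objective and $b$.

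Summing over these $r+1$ forms and using $|\Gamma|\ge m/2$ proves the lemma. ∎

### C.6 Counting the calls

*Proof of Theorem 2.* Let $\tau_{\rho,j}$ be the first call that returns link $(\rho,j)$, or $\infty$ if there is none. Put $\tau_{\rho,0}=0$ and $W=2Q/k$. Call the link *fast* if

$$\tau_{\rho,j-1}<\tau_{\rho,j}\le\tau_{\rho,j-1}+W.$$

Fix a link, and condition on everything except its group and its loss. These are independent. The group is uniform over more than $N/2$ choices, and the loss is uniform in $\Gamma$.

Consider the run on the instance with this link deleted. It does not depend on the two remaining choices, and it agrees with the true run until the link is returned. Let $\tau$ be the first call of this run that returns the preceding link, with $\tau=0$ if $j=1$.

If our link is fast, then $\tau$ is finite, and the link is the true answer to one of the fixed queries numbered $\tau+1,\dots,\tau+\lfloor W\rfloor$. Each of these queries addresses the link's group with probability at most $2/N$. By Lemma 8, the link is fast with probability at most

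$$\frac{2W\mu}N=\frac{4Q\mu}{kN}.$$

Suppose the output is $\epsilon$-optimal and the assertions of Lemma 7 hold. By Lemma 6, at least $P/2$ chains were returned completely and in order. In each of them, the $k$ gaps between consecutive discoveries sum to at most $Q$, so at least $k/2$ links are fast. Thus at least a quarter of all links are fast.

By Markov's inequality, this has probability at most $16Q\mu/(kN)$. Hence

$$\frac12\le\frac1{10}+\frac{16Q\mu}{kN}.$$

By (5), we conclude that

$$Q\ge\frac{kN}{40\mu}=\Omega\left(\frac T{r\sqrt p}\,\min\Big\{m,\ \frac1{\epsilon^{1/2}p^{1/4}}\Big\}\right)=\Omega(V/r).$$

Together with C.1, this proves the theorem. ∎

## Appendix D: Probing with more constraints

*Proof of Theorem 3.* For $r=2$, use Theorem 1. For $r\ge3$, merge the bins for each $(X,B)$ into blocks of $r-2$ consecutive bins, with the last block possibly smaller. We show that one call can probe a whole block.

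Put $\theta=\xi+B/2$. Two constraints confine $g$ to the smallest interval containing the block. For each bin $(g_1,g_2]$ of the block, add the constraint

$$h\ge\theta\,\frac{g_1+g_2-g}{g_1g_2}.$$

The right side is the chord of the convex function $\theta/g$ over that bin. The objective is arbitrary.

A feasible label has its loss in one of the block's bins, since the gaps between consecutive bins contain no point of $\mathcal G$. It therefore has $h\ge\theta/g$, that is, $\Phi\ge\xi+B/2$.

Conversely, for every $g$ and every one of these chords,

$$g\,\theta\,\frac{g_1+g_2-g}{g_1g_2}\le\theta\cosh^2\frac\eta2\le\theta\Big(1+\frac{\eta^2}2\Big)\le\xi+B.$$

So any label with loss in the block and $\Phi>\xi+B$ is feasible.

Thus Lemma 2 holds with blocks in place of bins, and there are at most $1+M(X,B)/(r-2)$ blocks. In Appendix A, a search now costs $O\big((1+\min\{m,\epsilon^{-1/2}\}/r)\Lambda^2\big)$ calls. In Appendix B, inequality (3) holds with $\chi/r$ in place of $\chi$, so $Q=\lceil A\Lambda^3(T+V/r)\rceil$ suffices. Both cases give $O((T+V/r)\Lambda^4)$ calls. ∎
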